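# KERNEL DENSITY ESTIMATION WITH QUERY-CHOSEN BANDWIDTHS: AN EXACT PLATEAU IN THE TIME-SPACE TRADEOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Gaussian Kernel Density Estimation (KDE) when each query brings its own bandwidth matrix. The query may widen the kernel along any $r$ directions, multiplying the variance by at most $\kappa$, and asks for a $1\pm\epsilon$ approximation to the resulting density $\mu$. Uniform sampling takes time $1/\mu$. Treating the matrix as a distortion of Euclidean distance cannot beat $1/\mu^{1-1/\kappa}$. We give a data-structure with query time $\approx 1/\mu^{\xi_\kappa}$, where

$$\xi_\kappa=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Its space is polynomial in $1/\mu$ when $r=O(\log(1/\mu))$. Once $r$ exceeds a large multiple of $\log(1/\mu)$, this exponent is optimal for data-independent hashing. It is also optimal for data-dependent search trees that locate dominant points. The tradeoff therefore has a plateau of height exactly $\xi_\kappa$, which we show begins at space $2^{\Theta(r)}$ and ends at space $2^{\Theta(r\log(1/\mu))}$. The matching lower bound comes from the Busemann–Straus–Grinberg inequality of convex geometry.

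## 1 INTRODUCTION

Statisticians often adapt the bandwidth of a density estimator to the place where it is evaluated. The result is called a *balloon estimator* (Terrell & Scott, 1992), and it leads to the following data-structure problem. Preprocess $p_1,\dots,p_n\in\mathbb R^d$ so that, given a point $q$ and a matrix $H$, one can approximate

$$\mu^*=\frac1n\sum_{i=1}^n\exp\Big(-\tfrac12(p_i-q)^\top H^{-1}(p_i-q)\Big)\tag{1}$$

within a factor $1\pm\epsilon$ with probability $0.9$. We assume

$$I\preceq H\preceq\kappa I,\qquad \operatorname{rank}(H-I)\le r.\tag{2}$$

Taking $r=d$ allows every matrix with spectrum in $[1,\kappa]$. A smaller $r$ describes, for example, a kernel stretched along an estimated tangent space. As usual, a value $\mu$ with $\mu^*\le\mu\le4\mu^*$ is given. We write $L=\ln(1/\mu)$, and in this section we suppress factors polynomial in $d$, $L$ and $1/\epsilon$.

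For $H=I$, hashing improves greatly on the $1/\mu$ cost of uniform sampling. Charikar & Siminelakis (2017) obtained query exponent $0.5$, and Charikar et al. (2020) obtained $0.173$. The recent paper *Faster Kernel Density Estimation via Hashing Based Time-Space Tradeoffs*, cited below as FKDE, lowers the exponent further by spending more space. Its curve falls to about $0.05$ at space $1/\mu^{4.15}$ and is flat from there on. That plateau is a property of one construction, and it comes without a lower bound.

All these data-structures need to know the bandwidth in advance. We ask what space can buy when the query chooses it. The tradeoff turns out to have a plateau again, and this time one can prove it and compute its height.

### 1.1 OUR CONTRIBUTIONS

Fix $\kappa>1$ and an arbitrarily small $\eta>0$. Below, $C$ is a large constant that depends on both.

**Theorem 1.** *(Informal) KDE with query-chosen bandwidths can be solved with expected query time $1/\mu^{\xi_\kappa+\eta}$ and space $2^{O(r+L)}$.*

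The formal statement is Theorem 21. The space is polynomial in $1/\mu$ for matrices of any rank in dimension $O(L)$, and for kernels stretched along $O(L)$ directions in high dimension. At $\kappa=4$ the exponent is $1/3$, compared with $1-1/\kappa=3/4$.

**Theorem 2.** *(Informal) Let $CL\le r\le d$. The best query exponent of a hashing-based data-structure with space $S$ is as follows.*

| Space | Query exponent |
|---|---|
| $\ln S\le r/C$ | at least $1-1/\kappa-\eta$ |
| $Cr\le \ln S\le rL/C$ | $\xi_\kappa\pm\eta$ |
| $\ln S\ge CrL$ | at most $\eta$ |

This combines Theorems 21 and 22. For $r=CL$, polynomial space reaches the plateau, and leaving it takes space $(1/\mu)^{\Theta(\log(1/\mu))}$.

The lower bounds are unconditional, but they hold in two restricted models (Section 2.2) and are not claimed for arbitrary RAM algorithms. The first model has data-independent buckets, which may be read adaptively and combined by any estimator. The second allows trees built with full knowledge of the data, and requires them to find a point that carries a constant fraction of the density. Our data-structures belong to both.

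The same arguments apply to Approximate Near Neighbor (ANN) search in a Mahalanobis metric chosen by the query.

**Theorem 3.** *(Informal) For $1<c<\sqrt\kappa$, throughout the middle range of Theorem 2, the optimal query time of hashing-based $c$-ANN with a query-chosen metric is $n^{(\kappa-c^2)/(\kappa-1)\pm\eta}$. Here $L=\ln n$.*

### 1.2 TECHNICAL OVERVIEW

**Why Euclidean search is not enough.** Rescale so that the kernel is $\mu^D$, where $D=v^\top H^{-1}v$ and $v=p-q$. The framework of Charikar et al. (2020) keeps a sample of $1/\mu^{1-x}$ points for each scale $x\in[0,1]$, and recovers the sampled points with $D\le x$. A Euclidean ball containing this ellipsoid has squared radius $\kappa x$. At $x=1/\kappa$ the ball may contain the entire sample, so reporting its contents costs $1/\mu^{1-1/\kappa}$.

**Turning near points into far points.** Normalize to $x=1$, so that only $\|v\|^2\le\kappa$ matters. The query draws $z\sim N(0,I-H^{-1})$ and $g_0\sim N(0,1)$. Then

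$$Z=\langle z,v\rangle+g_0\sqrt{\kappa-\|v\|^2}\ \sim\ N(0,\kappa-D).$$

Points close to the query have the largest variance, so they are the most likely to receive a large score. Define

$$\rho(D)=\frac{\kappa-D}{\kappa-1}.$$

A threshold that is passed with probability $\mu^\xi$ at $D=1$ is passed with probability about $\mu^{\xi/\rho(c)}$ at $D=c$.

Preprocessing cannot draw $z$, because its law depends on $H$. However, $O(r)$ bits about $(q,z)$ determine the score accurately enough. We prepare a bucket for every value of those bits.

**Intermediate scales.** The density bound allows about $1/\mu^{\min(cx,1)-x}\le1/\mu^{1-1/c}$ sampled points at scale $cx$. The buckets read by the query are therefore small if $\xi\ge(1-1/c)\rho(c)$ for every $c\ge1$. By the AM–GM inequality,

$$\Big(1-\frac1c\Big)\rho(c)=\frac{\kappa+1-c-\kappa/c}{\kappa-1}\le\xi_\kappa,\quad\text{with equality at }c=\sqrt\kappa.\tag{3}$$

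**Why more space does not help.** Let the data be random on the sphere $S^{m-1}$, where $m\approx r$. Let the query stretch a random subspace $E$ of dimension $\gamma m$. To detect one point planted in $E$, the buckets it reads must cover a constant fraction of the sphere of $E$.

For a bucket of measure $1/n$, the Busemann–Straus–Grinberg inequality bounds the $L^m$ norm of the covered fraction by $n^{-\gamma}$. Because this is an $m$-th moment bound, the best of $S$ buckets gains only a factor $S^{1/m}$. The query time is thus at least about $n^\gamma/S^{1/m}$. Taking $\gamma\approx\rho(c)$ and $n\approx1/\mu^{1-1/c}$ gives the same expression (3).

### 1.3 RELATED WORK

Work on high-dimensional KDE includes the papers above and, more recently, Wagner (2026) and Gorodissky & Wagner (2026). It concerns a kernel that is fixed before the queries arrive. We know of no published tradeoff for problem (1)–(2). The closest search problems have queries that are subspaces or low-dimensional flats (Basri et al., 2011; Mulzer et al., 2015).

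Several ingredients are borrowed. Level sampling and density constraints come from Charikar et al. (2020), and their combination with asymmetric hashing comes from FKDE. Selecting large-variance points by extreme Gaussian projections is the furthest neighbor technique of Indyk (2003); see also Pagh et al. (2015). Random projection followed by randomized rounding is a standard inner product sketch (see Alon & Klartag, 2017).

Our first lower bound model extends the list-of-points model of Andoni et al. (2017). The second limits data dependence by description length, an idea used by Andoni & Razenshteyn (2016). Panigrahy et al. (2010) derive near neighbor lower bounds from expansion. Our hard distribution is a version of the vector-in-subspace problem (Raz, 1999), for which Klartag & Regev (2011) analyzed random sections by hypercontractivity. A factor $S^{1/d}$ also appears in Chazelle's (1989) bound for simplex range searching.

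## 2 PRELIMINARIES

This section fixes the setting, defines the two models and states the results we cite.

**Notation.** $\widetilde O$ hides factors polynomial in $d$, $L$ and $\log(1/\epsilon)$. Constants may depend on $\kappa$ and $\eta$. For a random variable $X$, write $\|X\|_\ell=(\mathbb E|X|^\ell)^{1/\ell}$. The uniform probability measures on $S^{m-1}$ and on the unit sphere of a subspace $E$ are $\sigma$ and $\sigma_E$. The orthogonal projection onto $E$ is $\Pi_E$.

### 2.1 BASIC SETUP

**Definition 4** (Queries and kernel). A query is a pair $Q=(q,H)$ satisfying (2). Set

$$D(p,Q)=(p-q)^\top H^{-1}(p-q),\qquad K(p,Q)=\mu^{D(p,Q)}.$$

Scaling all points converts (1) to this form. We write $K_i=K(p_i,Q)$ and $\mu^*=\frac1n\sum_iK_i$.

**Definition 5** (Setup). We assume that $L$ is sufficiently large, $r\ge L$, and $r,d\le L^{O(1)}$. Smaller ranks are covered by taking $r=\lceil L\rceil$. A query is *valid* if $\mu^*\le\mu\le4\mu^*$. Guarantees on accuracy and query time apply to each fixed valid query. Algorithms run on a real RAM with floor, hashing and Gaussian sampling.

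### 2.2 HASHING-BASED DATA-STRUCTURES

In both models, all randomness is contained in a seed that is independent of the input. All sets are Borel.

**Definition 6** (List structure). The seed determines sets $B_{a,i}\subseteq\mathbb R^d$, for $a\in[S]$ and each data index $i$. List $a$ holds the pairs $(i,p_i)$ with $p_i\in B_{a,i}$. The query algorithm knows the seed, computes for free, and opens lists adaptively. Opening a list costs one plus its length. The size is $S$, and the query time is the expected total cost.

The dependence on $i$ permits subsampling. This model contains data-independent hashing and filtering schemes such as that of FKDE.

**Definition 7** (Search tree). The seed determines a family $\mathcal F$ of at most $2^w$ sets of queries, where $w\ge1$. An arbitrary procedure sees the seed and the data and builds a binary tree. Each node $a$ holds at most one data index and a set $\mathcal A_a\in\mathcal F$. The root's set contains all queries, and a child's set is contained in its parent's.

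A query *visits* the nodes whose sets contain it and *finds* the indices they hold. The size is the expected number of nodes, and the query time is the expected number visited.

A *KDE search tree* must satisfy two conditions:

- For every valid query, each index $i$ with $K_i\ge n\mu^*/4$ is found with probability at least $0.9$.
- Every query, valid or not, visits at most $\mu^{-3}$ nodes in expectation.

For example, the nodes may test the query against data-dependent centers, caps or quadrics, provided that the tests along any one path are described by $w$ bits.

### 2.3 GEOMETRIC AND PROBABILISTIC TOOLS

**Theorem 8** (Busemann–Straus, Grinberg; see Dann et al., 2016, Theorem 1.2, for measurable sets). *Let $1\le k<m$, let $E$ be a uniformly random $k$-dimensional subspace of $\mathbb R^m$, and let $\omega_j$ be the volume of the unit ball of $\mathbb R^j$. Every bounded Borel set $W\subseteq\mathbb R^m$ satisfies*

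$$\mathbb E\big[(\operatorname{vol}_k(W\cap E)/\omega_k)^m\big]\le(\operatorname{vol}_m(W)/\omega_m)^k.$$

**Theorem 9** (Chen et al., 2015, Theorem 1(i)). *Let $X_1,\dots,X_\ell$ be jointly Gaussian, each with law $N(0,I_m)$. If their joint covariance matrix is at most $\lambda I$, then $\Pr[X_1,\dots,X_\ell\in W]\le\Pr[X_1\in W]^{\ell/\lambda}$ for every Borel set $W$.*

**Theorem 10** (Vershynin, 2018, Theorem 4.6.1). *There is an absolute constant $C_0$ such that, for all $t\ge0$, a $k\times\ell$ matrix of independent random signs has operator norm at most $\sqrt k+C_0(\sqrt\ell+t)$ with probability at least $1-2e^{-t^2}$.*

We also use the Chernoff, Hoeffding and Bernstein inequalities, and concentration of Lipschitz functions in Gaussian space and on the sphere.

## 3 FRAMEWORK FOR KDE WITH QUERY-CHOSEN BANDWIDTHS

We restate the reduction of Charikar et al. (2020) in a form that uses no geometry.

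**Definition 11** (Level sets). Let $J=\lceil L\rceil$ and $x_j=j/L$. For $j\le J$, let $\mathcal L_j=\{i:e^{-j}<K_i\le e^{1-j}\}$. Let $\mathcal L_{J+1}$ contain the remaining indices. For $j\le J+1$, the sample $\mathcal P_j$ contains each index independently with probability

$$s_j=\min\Big\{1,\frac{1000\,e^{-j}}{\epsilon^2n\mu}\Big\}.$$

The *Level-$j$ Recovery* problem is to find $\mathcal P_j\cap\mathcal L_j$.

**Definition 12** (Asymmetric hash). An asymmetric hash with *replication* $R$ is a random pair of maps $(h,U)$, described by $\widetilde O(1)$ words. The map $h$ sends a query to one bucket name in time $\widetilde O(1)$. The map $U$ sends a point to at most $R$ names in time $\widetilde O(R)$.

Let $\pi(p,Q)=\Pr[h(Q)\in U(p)]$. The pair is a *$(\xi,\eta)$-hash at scale $x$* if, for all $p$ and $Q$,

1. $\pi(p,Q)\ge\mu^{\xi+\eta}$ whenever $D(p,Q)\le x$;
2. $\pi(p,Q)\le\mu^{\min\{D(p,Q),1\}-x-\eta}$.

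---

**Algorithm 1:** KDE PREPROCESS

1. Draw $\mathcal P_1,\dots,\mathcal P_{J+1}$ and store $\mathcal P_{J+1}$ as a single bucket.
2. For each $j\le J$, draw $N=\lceil\mu^{-\xi-\eta}\ln(40/\epsilon)\rceil$ independent $(\xi,\eta)$-hashes at scale $x_j$.
3. For each of them, build a dictionary that stores $(i,p_i)$ under every name in $U(p_i)$, for all $i\in\mathcal P_j$.

**Algorithm 2:** KDE QUERY

1. Read $\mathcal P_{J+1}$, and read bucket $h(Q)$ in every dictionary.
2. Let $F_j$ be the set of indices read at level $j$ that belong to $\mathcal L_j$.
3. Return $\frac1n\sum_j\sum_{i\in F_j}K_i/s_j$.

---

**Lemma 13.** *Suppose that $\xi+\eta\le3/2$, and that every scale has a $(\xi,\eta)$-hash with replication $R\le\exp(L^{O(1)})$. Then Algorithms 1 and 2 solve KDE with expected query time $\widetilde O(\epsilon^{-2}\mu^{-\xi-2\eta})$ and expected space $\widetilde O(\epsilon^{-2}R\mu^{-1-\xi-\eta})$. For constant $\epsilon$, the same bounds are attained by a list structure and by a KDE search tree with $w=L^{O(1)}$.*

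The proof is in Appendix A.

## 4 DATA-STRUCTURE FOR THE LEVEL-$j$ RECOVERY PROBLEM

We now construct the hashes. The proofs are in Appendix B.

**Sketching the score.** The first lemma lets a data point approximate its score from the bucket name alone.

**Lemma 14.** *Fix a constant $\zeta\in(0,1)$ and let $\Lambda=\kappa+2\zeta$. There are a random name map $h$ and a random function $\mathrm{score}(p,\cdot)$ from names to $\mathbb R\cup\{-\infty\}$, both stored in $\widetilde O(1)$ words and computable in time $\widetilde O(1)$. For each $p$, the names with finite score can be listed in time $2^{O(r)}$. For all $p$ and $Q$, with $v=p-q$ and $Y=\mathrm{score}(p,h(Q))$:*

*(a) If $\|v\|^2\le\kappa$, then $\Pr[Y=-\infty]\le3\mu^3$.*

*(b) If $\|v\|^2>\Lambda$, then $\Pr[Y>-\infty]\le\mu^3$.*

*(c) If $\|v\|^2\le\Lambda$, there is a variable $Z\sim N(0,\Lambda-D(p,Q))$ such that, for all $1\le\lambda\le L$,*

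$$\Pr\big[Y>-\infty\text{ and }|Y-Z|>4\sqrt{\zeta\lambda}\big]\le6e^{-3\lambda}.$$

**Thresholding the score.** Storing a point under the names that give it a large score yields the following collision probabilities.

**Lemma 15.** *For constants $\xi,\eta\in(0,1]$, there is an asymmetric hash with replication $2^{O(r)}$ such that, writing $D=D(p,Q)$,*

$$\pi(p,Q)\ge\mu^{\xi+\eta}\ \text{ if }D\le1,\qquad \pi(p,Q)\le\mu^{\xi/\max\{\xi,\rho(D)\}-\eta}\ \text{ for every }D.$$

**Hashes for every scale.** One high threshold gives the plateau. A vote over $O(L)$ moderate thresholds gives its right end.

**Lemma 16.** *For every sufficiently small constant $\eta>0$ and every scale $x>0$, there are*

*(a) a $(\xi_\kappa,\eta)$-hash with replication $2^{O(r)}$, and*

*(b) a $(0,\eta)$-hash with replication $2^{O(rL)}$.*

## 5 LOWER BOUNDS FROM RANDOM SECTIONS

In this section $d\ge r$. The proofs are in Appendix C.

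**Definition 17** (Null and planted experiments). Fix constants $\gamma\in(0,1)$ and $x>0$. Let $m=r-1$ and $k=\lceil\gamma m\rceil$, and identify $\mathbb R^m$ with the first $m$ coordinates of $\mathbb R^d$. Draw a uniformly random $k$-dimensional subspace $E\subset\mathbb R^m$. The query is

$$Q_E=(0,\ I+(\kappa-1)\Pi_E).$$

In the *null* experiment, the data are $p_i=\sqrt{\kappa x}\,u_i$ for independent $u_1,\dots,u_n\sim\sigma$, possibly together with one fixed extra point. The *planted* experiment uses the same seed, query and data, except that for a uniformly random $i^*\in[n]$ it replaces $u_{i^*}$ by $u'\sim\sigma_E$.

Since $H^{-1}=I-(1-1/\kappa)\Pi_E$, every unit vector $u$ satisfies

$$D(\sqrt{\kappa x}\,u,Q_E)=x\big(\kappa-(\kappa-1)\|\Pi_Eu\|^2\big).\tag{4}$$

**How much of a subspace one bucket can cover.** For $\ell\ge1$ and $\theta\le1$, say that $\mathsf{Sec}(\ell,\theta)$ holds if every Borel set $B\subseteq S^{m-1}$ satisfies

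$$\|\sigma_E(B)\|_\ell\le n^{-\theta}\big(1+n\sigma(B)\big).\tag{5}$$

**Lemma 18.** *(a) $\mathsf{Sec}(m,\gamma)$ holds.*

*(b) There is an absolute constant $c_0>0$ such that, for fixed $\eta\in(0,1)$ and large $n$, $\mathsf{Sec}(\ell,1-\eta)$ holds for all integers $1\le\ell\le c_0\eta k/\ln n$.*

**From sections to query time.** Inequality (5) gives a lower bound in each model.

**Lemma 19.** *Assume $\mathsf{Sec}(\ell,\theta)$. Suppose a list structure of size $S$ has cost at most $T'$ with probability at least $0.98$ in the null experiment. If its outputs in the two experiments differ with probability at least $0.7$, then*

$$T'=\Omega\Big(\frac{n^\theta}{S^{1/\ell}\ln(2S)}\Big).$$

**Lemma 20.** *Assume $\mathsf{Sec}(\ell,\theta)$. Suppose a search tree of size $S$ visits $T'$ nodes in expectation in the null experiment. If it finds $i^*$ with probability at least $0.7$ in the planted experiment, then*

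$$T'=\Omega\Big(\frac{n^\theta}{wS^{1/\ell}}\Big).$$

## 6 KDE DATA-STRUCTURE TRADEOFFS

We can now state the results formally. The proofs are in Appendix D.

**Theorem 21.** *For all constants $\kappa>1$ and $\eta>0$, and all $\epsilon\in(0,1)$, KDE with query-chosen bandwidths has data-structures with each of the following guarantees:*

- *expected query time $\widetilde O(\epsilon^{-2}\mu^{-\xi_\kappa-\eta})$ and expected space $\widetilde O(\epsilon^{-2})\,2^{O(r)}$;*
- *expected query time $\widetilde O(\epsilon^{-2}\mu^{-\eta})$ and expected space $\widetilde O(\epsilon^{-2})\,2^{O(rL)}$.*

*For constant $\epsilon$, both can be realized as list structures and as KDE search trees with $w=L^{O(1)}$.*

**Theorem 22.** *For all constants $\kappa>1$ and $\eta>0$ there is a constant $C$ such that the following holds when $CL\le r\le d$. Consider a list structure that solves KDE with $\epsilon=1/4$, or a KDE search tree with $w=\mu^{-o(1)}$, for datasets of at most $1/\mu$ points. Let $S$ be its size and $T$ its query time.*

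*(a) If $\ln S\le rL/C$, then $T\ge\mu^{-\xi_\kappa+\eta}$.*

*(b) If $\ln S\le r/C$, then $T\ge\mu^{-(1-1/\kappa)+\eta}$.*

In *$c$-ANN with a query-chosen metric*, if some point has $D(p_i,Q)\le1$, one must return an index $j$ with $D(p_j,Q)\le c^2$ with probability $0.9$. The time bound applies to all queries. A search tree must find the index it returns.

**Theorem 23.** *Fix $1<c<\sqrt\kappa$ and $\eta>0$, and set $\mu=1/n$. Then $c$-ANN with a query-chosen metric can be solved with space $2^{O(r)}$ and expected query time $n^{\rho(c^2)+\eta}$. Conversely, there is a constant $C$ such that, if $CL\le r\le d$, every list structure, and every search tree with $w=n^{o(1)}$, of size at most $e^{rL/C}$ needs query time at least $n^{\rho(c^2)-\eta}$.*

These theorems locate the two ends of the plateau up to constant factors in $\ln S$. They leave open the shape of the curve inside those two transitions, and the optimal exponent when $r/L$ is a small constant.

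## A DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 13.* **Accuracy.** Let $X$ be the output of Algorithm 2 with each $F_j$ replaced by $\mathcal P_j\cap\mathcal L_j$. Then $\mathbb EX=\mu^*$. Since $K_i\le e^{1-j}$ on $\mathcal L_j$,

$$\operatorname{Var}X\le\frac1{n^2}\sum_{j:s_j<1}\sum_{i\in\mathcal L_j}\frac{K_i^2}{s_j}\le\frac{e\,\epsilon^2\mu\mu^*}{1000}\le\frac{4e\,\epsilon^2(\mu^*)^2}{1000}.$$

By Chebyshev's inequality, $|X-\mu^*|\le\epsilon\mu^*/2$ except with probability $16e/1000<0.05$.

For $j\le J$, an index in $\mathcal P_j\cap\mathcal L_j$ has $D\le x_j$. It is missed with probability at most $(1-\mu^{\xi+\eta})^N\le\epsilon/40$. So $X$ minus the actual output is nonnegative and has mean at most $\epsilon\mu^*/40$. By Markov's inequality, it exceeds $\epsilon\mu^*/2$ with probability at most $0.05$.

**Time and space.** We have $e^{-j}=\mu^{x_j}$ and $\mu^{\min\{D(p_i,Q),1\}}\le K_i+\mu$. The expected length of a bucket read at level $j\le J$ is therefore

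$$\sum_is_j\pi(p_i,Q)\le\frac{1000}{\epsilon^2n\mu}\sum_i(K_i+\mu)\,\mu^{-\eta}\le2000\,\epsilon^{-2}\mu^{-\eta}.$$

The query reads $JN$ such buckets, and $\mathbb E|\mathcal P_{J+1}|=O(\epsilon^{-2})$. Each dictionary has $O(\epsilon^{-2}R/\mu)$ entries in expectation. This gives both bounds.

**The two models.** Let $S$ be our bound on the expected total number of entries, rounded up to a power of two. Send the triples (level, copy, name) to $[S]$ by a random function, and merge buckets with the same image. This adds at most one entry in expectation to each bucket read. The query can discard the added entries, so we obtain a list structure.

For a search tree, begin with a binary tree over the pairs (level, copy), all of which every query visits. Below each pair, put a binary trie on the images of its nonempty buckets. Below each trie leaf, put a path holding the corresponding indices.

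The query set of a node is determined by a level, a copy and a prefix, so $w=O(\log S)$. Size and time grow by a factor $O(\log S)$. Any query visits $\widetilde O(N/\mu)\le\mu^{-3}$ nodes in expectation. Finally, an index $i\in\mathcal L_j$ with $K_i\ge n\mu^*/4$ has $e^{-j}\ge n\mu/(16e)$, and hence $s_j=1$. It is found with probability at least $1-\epsilon/40$. ∎

## B DEFERRED PROOFS FROM SECTION 4

*Proof of Lemma 14.* **Construction.** We choose a small constant $\omega>0$, and then $b=\lceil C_1r\rceil$ for a large constant $C_1$. Draw independently:

- a $b\times d$ standard Gaussian matrix $G$;
- $g\sim N(0,I_d)$ and $g_0\sim N(0,1)$;
- uniform shifts $\phi,\phi'\in[0,1)^b$.

Given $Q$, factor $I-H^{-1}=FF^\top$ and put $z=Fg$. Define $h(Q)=(o,y)$, where

$$o=\omega\lfloor Gq/\omega+\phi\rfloor\in\omega\mathbb Z^b,\qquad y=\lfloor Gz/\sqrt r+\phi'\rfloor\in\mathbb Z^b.$$

Given $G$ and $g$, these are independent, unbiased roundings of $Gq$ and $Gz/\sqrt r$.

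For a point $p$ and any name $(o,y)$, put $\hat v=Gp-o$ and $\nu=\|\hat v\|^2/b$. If $\nu\le\kappa+\zeta$ and $\|y\|\le9\sqrt b$, define

$$\mathrm{score}(p,(o,y))=\frac{\sqrt r}{b}\langle y,\hat v\rangle+g_0\sqrt{\Lambda-\nu}.$$

Otherwise the score is $-\infty$. By comparison of volumes, a ball of radius $O(\sqrt b)$ in dimension at most $b$ contains $2^{O(b)}$ integer points. The names with finite score can therefore be listed, coordinate by coordinate, in time $2^{O(r)}$.

**Norms.** Now take $(o,y)=h(Q)$. Then $\|\hat v-Gv\|\le\omega\sqrt b$. Also $\|Gv\|/\sqrt b\in(1\pm\omega)\|v\|$, except with probability $2e^{-\Omega(\omega^2b)}\le\mu^3$. Outside that event,

$$\big|\sqrt\nu-\|v\|\big|\le\omega(1+\|v\|).\tag{6}$$

Choose $\omega$ so small that (6) implies $|\nu-\|v\|^2|\le\zeta$ when $\|v\|^2\le\Lambda$, and $\nu>\kappa+\zeta$ when $\|v\|^2>\Lambda$. This proves (b).

The map $g\mapsto\|Fg\|$ is $1$-Lipschitz, and $\mathbb E\|z\|^2=\operatorname{tr}(I-H^{-1})\le r$. So $\|z\|\le4\sqrt r$ except with probability $e^{-9r/2}\le\mu^3$. Given $z$, we have $\|Gz\|\le2\sqrt b\,\|z\|$ except with probability $e^{-b/2}\le\mu^3$. These two bounds give $\|y\|\le9\sqrt b$. Together with (6), this proves (a).

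**The score.** Suppose $\|v\|^2\le\Lambda$, and put

$$Z=\langle z,v\rangle+g_0\sqrt{\Lambda-\|v\|^2}.$$

This is a centered Gaussian with variance $v^\top(I-H^{-1})v+\Lambda-\|v\|^2=\Lambda-D(p,Q)$.

Condition on a value of $z$ with $\|z\|\le4\sqrt r$. The $b$ products $y_j\hat v_j$ are independent, and each has mean $\langle z,v\rangle/\sqrt r$. Both factors have subgaussian norm $O_\kappa(1)$, so the product has subexponential norm $O_\kappa(1)$. Bernstein's inequality, applied to their average at deviation $\sqrt{\zeta\lambda/r}\le1$, gives

$$\Pr\Big[\Big|\frac{\sqrt r}b\langle y,\hat v\rangle-\langle z,v\rangle\Big|>\sqrt{\zeta\lambda}\Big]\le2e^{-\Omega_\kappa(b\zeta\lambda/r)}\le2e^{-3\lambda}.$$

Under (6), a finite score satisfies $|\sqrt{\Lambda-\nu}-\sqrt{\Lambda-\|v\|^2}|\le\sqrt\zeta$. Moreover, $|g_0|\le3\sqrt\lambda$ except with probability $2e^{-3\lambda}$. The total error is then at most $4\sqrt{\zeta\lambda}$. The excluded events have total probability at most $2\mu^3+4e^{-3\lambda}\le6e^{-3\lambda}$. ∎

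*Proof of Lemma 15.* Apply Lemma 14 with a small constant $\zeta$. Let $U(p)$ consist of the names whose score is at least

$$\tau=\sqrt{2\xi(\kappa-1)L}.$$

We use part (c) of that lemma with $\lambda=L$.

If $D\le1$, then $\|v\|^2\le\kappa$ and $Z$ has variance at least $\kappa-1$. Hence

$$\pi(p,Q)\ge\Pr\big[N(0,\kappa-1)\ge\tau+4\sqrt{\zeta L}\big]-9\mu^3\ge\mu^{\xi+O(\sqrt\zeta)+o(1)}.$$

For the upper bound, part (b) covers the case $\|v\|^2>\Lambda$. Otherwise $Z$ has variance at most $V=(\kappa-1)\max\{\xi,\rho(D)\}+2\zeta$, and

$$\pi(p,Q)\le\exp\Big(-\frac{(\tau-4\sqrt{\zeta L})^2}{2V}\Big)+6\mu^3\le\mu^{\xi/\max\{\xi,\rho(D)\}-O(\sqrt\zeta)}+6\mu^3.$$

The implied constants depend only on $\kappa$ and $\xi$, because $V\ge(\kappa-1)\xi$. Taking $\zeta$ small proves both claims. ∎

*Proof of Lemma 16.* Divide all data points and query centers by $\sqrt x$. Write $c=D(p,Q)/x$ for the value of $D$ after this rescaling.

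(a) Use Lemma 15 with $\xi=\xi_\kappa$. Condition 1 of Definition 12 is immediate, and condition 2 is trivial for $c\le1$. For $c>1$,

$$\min\{cx,1\}-x\le1-\frac1c\le\frac{\xi_\kappa}{\max\{\xi_\kappa,\rho(c)\}}.$$

The first inequality holds because its left side is largest at $x=1/c$. The second follows from (3) if $\rho(c)>\xi_\kappa$, and is trivial otherwise. This proves condition 2.

(b) Assume $\eta<\kappa-1$. Write $f(V,t)=\Pr[N(0,V)\ge t]$, and put

$$\Delta=f(\kappa-1,1)-f(\kappa-1-\eta,1)>0.$$

Lemma 14 with small $\zeta$ and $\lambda=\zeta^{-1/2}$ gives

$$\Pr[Y\ge1]\ge f(\kappa-1,\,1+4\zeta^{1/4})-9e^{-3\lambda}\qquad\text{if }c\le1,$$

$$\Pr[Y\ge1]\le f(\kappa-1-\eta+2\zeta,\,1-4\zeta^{1/4})+6e^{-3\lambda}\qquad\text{if }c\ge1+\eta.$$

For a sufficiently small constant $\zeta$, the first bound exceeds the second by at least $\Delta/2$. Let $f_0$ be their midpoint.

Concatenate $M=\lceil8L/\Delta^2\rceil$ independent names. Let $U(p)$ consist of the tuples in which all scores are finite and at least $f_0M$ of them are at least $1$. The replication is $2^{O(rL)}$.

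By Hoeffding's inequality, $\pi\ge1-\mu-3M\mu^3\ge\mu^\eta$ if $c\le1$, and $\pi\le\mu$ if $c\ge1+\eta$. For $c<1+\eta$, condition 2 is trivial because $\min\{cx,1\}-x\le\eta$. ∎

## C DEFERRED PROOFS FROM SECTION 5

*Proof of Lemma 18.* Any Borel set $B$ can be partitioned into at most $1+n\sigma(B)$ sets of measure at most $1/n$. By the triangle inequality, it suffices to prove $\|\sigma_E(B)\|_\ell\le n^{-\theta}$ when $\sigma(B)\le1/n$.

(a) Apply Theorem 8 to $W=\{tu:u\in B,\ 0<t\le1\}$. It gives

$$\mathbb E\,\sigma_E(B)^m\le\sigma(B)^k\le n^{-\gamma m}.$$

(b) Let $W=\{tu:u\in B,\ t>0\}$. Realize $E$ as the column space of an $m\times k$ standard Gaussian matrix $G$. For $\chi$ uniform in $\{\pm1/\sqrt k\}^k$, put $X(G)=\Pr_\chi[G\chi\in W]$.

Given $E$, the law of $G$ is invariant under orthogonal transformations of $E$. Thus $\mathbb E[X\mid E]=\sigma_E(B)$. Jensen's inequality, with independent copies $\chi_1,\dots,\chi_\ell$, gives

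$$\mathbb E\,\sigma_E(B)^\ell\le\mathbb EX^\ell=\mathbb E_{\chi_1,\dots,\chi_\ell}\Pr_G[G\chi_1,\dots,G\chi_\ell\in W].$$

Let $s\ge1$ be the operator norm of the matrix with columns $\chi_1,\dots,\chi_\ell$. Given these columns, the vectors $G\chi_i$ are standard Gaussian, with joint covariance at most $s^2I$. By Theorem 9 and the inequality $1-s^{-2}\le2(s-1)$, the inner probability is at most

$$n^{-\ell/s^2}\le n^{-\ell}e^{2\ell(s-1)\ln n}.$$

By Theorem 10, $s-1\le C_0(\sqrt\ell+\tau)/\sqrt k$ for a variable $\tau\ge0$ with $\Pr[\tau>t]\le2e^{-t^2}$. Such a variable satisfies $\mathbb Ee^{a\tau}\le e^{a^2/2}\,\mathbb Ee^{\tau^2/2}\le3e^{a^2/2}$. Taking expectations and $\ell$-th roots,

$$\|\sigma_E(B)\|_\ell\le\frac3n\exp\Big(2C_0\sqrt{\ell/k}\,\ln n+2C_0^2\,\frac{\ell\ln^2n}k\Big).$$

Take $c_0=1/(4C_0^2)$. For $\ell\le c_0\eta k/\ln n$, the exponent is at most $\sqrt{\eta\ln n}+\frac\eta2\ln n$. The right side is then at most $n^{-1+\eta}$ for large $n$. ∎

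*Proof of Lemma 19.* Fix the seed, and regard each $B_{a,i}$ as a subset of the sphere through the map $u\mapsto\sqrt{\kappa x}\,u$. Put

$$\nu_a=\sum_{i=1}^n\sigma(B_{a,i}),\qquad X_a(E)=\frac1n\sum_{i=1}^n\sigma_E(B_{a,i}).$$

By (5) and the triangle inequality, $\|X_a\|_\ell\le n^{-\theta}(1+\nu_a)$. Markov's inequality and a union bound show that, with probability at least $0.99$,

$$X_a(E)\le(100S)^{1/\ell}n^{-\theta}(1+\nu_a)\quad\text{for all }a.\tag{7}$$

Let $N_a$ be the length of list $a$ in the null experiment. If $\nu_a\ge8\ln(100S)$, the Chernoff bound gives $\Pr[N_a<\nu_a/2]\le1/(100S)$. So, with probability at least $0.99$,

$$1+\nu_a\le9\ln(100S)\,(1+N_a)\quad\text{for all }a.\tag{8}$$

Both statements hold for all lists at once, so they also cover lists chosen adaptively.

Condition on a seed, a subspace and null data for which (7) and (8) hold and the cost is at most $T'$. Let $\mathcal O$ be the set of lists opened. The planted run is identical to the null run unless one of these lists changes. A change requires that $i^*$ already occurs in one of them, or that $u'\in B_{a,i^*}$ for some $a\in\mathcal O$. The conditional probability of this is at most

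$$\frac{T'}n+\sum_{a\in\mathcal O}X_a(E)\le\frac{T'}n+9\ln(100S)\,(100S)^{1/\ell}n^{-\theta}\,T'.$$

The conditioning excludes probability at most $0.04$. The right side must therefore be at least $0.66$. Since $\theta\le1$, the lemma follows. ∎

*Proof of Lemma 20.* The idea is to charge each success to a visited node whose query set is not yet tailored to the planted point.

By rotation invariance, the planted experiment can be generated in another order. First draw independent uniform $u_1,\dots,u_n$ and build the tree. Then draw $i^*$, and draw $E$ uniformly among the $k$-dimensional subspaces containing $u_{i^*}$. Drawing $E$ independently instead gives the null experiment.

**Heavy points.** Fix the seed. For $\mathcal A\in\mathcal F$, write

$$\alpha(\mathcal A)=\Pr[Q_E\in\mathcal A],\qquad \bar\alpha(\mathcal A)=\alpha(\mathcal A)+1/S.$$

Let $\alpha(\mathcal A\mid u)$ be the probability that $Q_E\in\mathcal A$ when $E$ is uniform among the subspaces containing $u$. Put $\lambda=2S^{1/\ell}n^{1-\theta}$. Call $u$ *heavy* for $\mathcal A$ if $\alpha(\mathcal A\mid u)>\lambda\bar\alpha(\mathcal A)$.

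Let $B$ be the set of vectors that are heavy for $\mathcal A$. Hölder's inequality and (5) give

$$
\begin{aligned}
\lambda\bar\alpha(\mathcal A)\sigma(B)&\le\int_B\alpha(\mathcal A\mid u)\,d\sigma(u)=\mathbb E\big[\mathbf 1_{Q_E\in\mathcal A}\,\sigma_E(B)\big]\\
&\le\bar\alpha(\mathcal A)^{1-1/\ell}\,\|\sigma_E(B)\|_\ell\le\bar\alpha(\mathcal A)\,S^{1/\ell}n^{-\theta}\big(1+n\sigma(B)\big).
\end{aligned}
$$

Thus $2n\sigma(B)\le1+n\sigma(B)$, that is, $\sigma(B)\le1/n$.

The number $N_B$ of data vectors in $B$ is binomial with mean at most $1$, so $\mathbb Ee^{N_B}\le e^{e-1}$. We take a union bound over $\mathcal F$, which does not depend on the data. Except with probability $2^we^{e-1-(w+7)}<0.01$, every set in $\mathcal F$ has at most $w+7$ heavy data vectors. Assume from now on that this holds.

**Charging.** For a node $a$, let $W_a$ consist of the indices $i\in[n]$ such that $u_i$ is not heavy for $\mathcal A_a$, and either $a$ holds $i$ or $u_i$ is heavy for the set of a child of $a$. Then $|W_a|\le2w+15$.

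A query that finds $i$ must visit a node $a$ with $i\in W_a$. Indeed, if $u_i$ is not heavy at the visited node holding $i$, take that node. Otherwise, take the parent of the first node on its path from the root at which $u_i$ is heavy. This parent exists because nothing is heavy at the root.

Given the seed and the data, the probability of finding $i^*$ is therefore at most

$$\frac1n\sum_a\sum_{i\in W_a}\alpha(\mathcal A_a\mid u_i)\le\frac{(2w+15)\lambda}n\sum_a\big(\alpha(\mathcal A_a)+1/S\big).$$

The last sum has expectation at most $T'+1$ over the seed and the data. Hence

$$0.69\le2(2w+15)\,S^{1/\ell}n^{-\theta}(T'+1).$$

Since the root is always visited, $T'\ge1$, and the lemma follows. ∎

## D DEFERRED PROOFS FROM SECTION 6

In each proof we may assume that $\eta$ is small. It suffices to obtain error $O(\eta)$ in the exponent, with an absolute implied constant, and then rescale $\eta$.

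*Proof of Theorem 21.* Insert the two hashes of Lemma 16 into Lemma 13. Since $r\ge L$, the powers of $1/\mu$ in the space bound are $2^{O(r)}$. ∎

*Proof of Theorem 22.* Fix constants $c\in(1,\kappa)$ and $0<\gamma<\rho(c)$. Use Definition 17 with $x=1/c$, with $n=\lceil3\mu^{x-1}\rceil$ random points, and with the extra point $\sqrt x\,e_r$. The dataset has $n+1\le1/\mu$ points. Both the extra point and the planted point have $D=x$.

**The instances are valid.** Choose a constant $c'>c$ with $\gamma<\rho(c')$. For $u\sim\sigma$, the function $\|\Pi_Eu\|$ is $1$-Lipschitz and has mean square $k/m=\gamma+o(1)$. Thus $\|\Pi_Eu_i\|^2\le\rho(c')$ for all $n$ independent vectors, except with probability $ne^{-\Omega(m)}$. This probability is at most $\mu^4$ when $r\ge CL$ and $C$ is large.

Outside this event, (4) shows that all these points have $D\ge c'/c>1$. Consequently

$$\mu^*=(1/3+o(1))\mu\quad\text{(null)},\qquad \mu^*=(2/3+o(1))\mu\quad\text{(planted)}.$$

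Both queries are valid, and the planted point carries a $1/2-o(1)$ fraction of the density.

**Applying Lemmas 19 and 20.** For $\epsilon=1/4$, the two ranges of correct answers are disjoint. A list structure therefore gives different outputs with probability at least $0.8-o(1)$. Its null cost is at most $100T$ with probability at least $0.99-o(1)$.

A KDE search tree finds $i^*$ with probability at least $0.9-o(1)$. Its expected null cost is at most $T+\mu^4\mu^{-3}$.

Since $\ln(2S)$ and $w$ are $\mu^{-o(1)}$, in either model $\mathsf{Sec}(\ell,\theta)$ implies

$$T\ge\mu^{-(1-1/c)\theta+o(1)}\,S^{-1/\ell}.\tag{9}$$

**Part (a).** Take $c=\sqrt\kappa$ and $\gamma=\rho(c)-\eta$. By Lemma 18(a), we may use $\ell=r-1$ and $\theta=\gamma$. Equation (3) gives $(1-1/c)\theta\ge\xi_\kappa-\eta$. Also $S^{1/\ell}\le e^{2L/C}\le\mu^{-\eta}$ for large $C$. Substituting into (9) proves (a).

**Part (b).** Take $c<\kappa$ with $1/c\le1/\kappa+\eta$, and let $\gamma=\rho(c)/2$. For large $C$, the integer $\ell=\lfloor c_0\eta k/\ln n\rfloor$ is positive, and hence at least $c_0\eta k/(2\ln n)$. By Lemma 18(b), we may use $\theta=1-\eta$. Since $k\ge\gamma r/2$,

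$$S^{1/\ell}\le n^{4/(Cc_0\eta\gamma)}\le\mu^{-\eta}$$

for large $C$. Substituting into (9) proves (b). ∎

*Proof of Theorem 23.* For the upper bound, store all points in $\lceil3n^{\xi+\eta}\rceil$ independent copies of the hash of Lemma 15, with $\xi=\rho(c^2)$. Read the query's buckets until a point with $D\le c^2$ appears.

A point with $D\le1$ is absent from all these buckets with probability at most $e^{-3}$. A point with $D>c^2$ has $\rho(D)<\xi$, so it collides with probability at most $n^{-1+\eta}$ in each copy. The expected time is $\widetilde O(n^{\xi+2\eta})$, and the space is $2^{O(r)}$.

For the lower bound, use Definition 17 with $x=1$, with $\gamma=\rho(c^2)-\eta$, and with no extra point. As in the previous proof, all unplanted points have $D>c^2$ with probability $1-o(1)$. The planted run must therefore return $i^*$ with probability at least $0.9-o(1)$. The output of the null run is independent of $i^*$, so it equals $i^*$ with probability at most $1/n$.

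Lemmas 19 and 20 now apply with $\mathsf{Sec}(r-1,\gamma)$. They give query time at least $n^{\gamma-2/C-o(1)}$, which is at least $n^{\rho(c^2)-2\eta}$ for large $C$. ∎
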